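# The Worst-Case Complexity of Parallel Subspace Correction with Armijo Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract** The parallel line search subspace correction method (PSCL) of Dong, Liu, Wen and Yuan replaces the classical step size $1/p$, where $p\ge2$ is the number of blocks, by an Armijo step. We study its worst case when the block subproblems are solved exactly. Suppose that each variable belongs to at most $\tau\le p$ blocks, and that the objective is smooth and strongly convex with a sufficiently large condition number $\kappa$. If the Armijo constant does not exceed the backtracking factor, the worst-case number of iterations for relative accuracy $\epsilon$ is
$$\Theta\big(\kappa^{3/2}\sqrt{\tau\min\{p,\tau\kappa\}}\,\log(1/\epsilon)\big).$$
For the remaining line search parameters, the same lower bound holds and our upper bound loses at most a logarithmic factor. Since the step size $1/p$ needs only $O(p\kappa\log(1/\epsilon))$ iterations, the line search can slow the method down by a factor of order $\sqrt\kappa$, even for two disjoint blocks in a fixed dimension. For smooth convex functions with a bounded initial level set, we show that the worst-case error after $N$ iterations is of order $N^{-1/3}$, compared with $O(1/N)$ for the fixed step size.

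**Keywords** Armijo line search · subspace correction · domain decomposition · iteration complexity · lower bounds

## 1 Introduction

This paper concerns parallel methods for the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is convex and its gradient $g=\nabla f$ is $L$-Lipschitz in the Euclidean norm. A parallel subspace correction method minimizes $f$ over several blocks of variables at once and moves along the sum of the corrections. We ask how much progress can be guaranteed when the length of this move is chosen by the Armijo rule [1].

### 1.1 The Domain Decomposition Setting

Let $p\ge2$ and $1\le\tau\le p$ be integers. A *$(p,\tau)$-decomposition* consists of sets $\mathcal J_1,\dots,\mathcal J_p$ that cover $\{1,\dots,n\}$, with each index lying in at most $\tau$ of them. Thus $\tau=1$ means that the blocks do not overlap. Put $X_i=\{x:\operatorname{supp}(x)\subset\mathcal J_i\}$. The Cauchy–Schwarz inequality gives
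$$\Big\|\sum_i d_i\Big\|^2\le\tau\sum_i\|d_i\|^2\qquad\text{for } d_i\in X_i.\tag{2}$$

### 1.2 The PSC and PSCL Methods

Both methods iterate
$$d_i^k\in\operatorname*{argmin}_{d\in X_i}f(x^k+d),\qquad d^k=\sum_{i=1}^p d_i^k,\qquad x^{k+1}=x^k+\alpha_kd^k.$$
We write $g^k=g(x^k)$ and $e_k=f(x^k)-\min f$. When $f$ is $K$-strongly convex, we put $\kappa=L/K$.

The classical parallel subspace correction method (PSC) takes $\alpha_k=1/p$. Its convergence theory was developed by Tai and Xu [12] and Park [10], among others. In our setting it reaches $e_k\le\epsilon e_0$ within $O(p\kappa\log(1/\epsilon))$ iterations.

To obtain longer steps, Dong, Liu, Wen and Yuan [3] introduced PSCL. Given $\eta>0$ and $\sigma,\rho\in(0,1)$, it takes the largest $\alpha_k\in\{\eta,\eta\rho,\eta\rho^2,\dots\}$ such that
$$f(x^k+\alpha_kd^k)\le f(x^k)+\sigma\alpha_k(g^k)^{\mathrm T}d^k.\tag{3}$$
They prove a lower bound of order $1/(\tau\kappa)$ on $\alpha_k$ [3, Lemma 3] and linear convergence [3, Theorem 4]. Their proof yields $O(\kappa^3(p^2+\tau\kappa)\log(1/\epsilon))$ iterations, and a routine use of their step size bound improves this to $O(\tau\kappa^2\log(1/\epsilon))$. They also treat composite problems through linearized subproblems, a variant that we do not consider.

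Other ways of combining the block solutions were proposed by Calafiore [2] and Park [11]. Park's backtracking test uses the optimal values of the subproblems in place of the slope in (3), and it retains the guarantees of the fixed step size. Worst-case analyses are available for exact line search along inexact gradients [7] and for cyclic block methods [6]. For quadratics, Jacobi scaling can square the condition number [5]. Orseau and Hutter [9] give examples in which a poor choice of $\sigma$ slows down gradient descent. To our knowledge, the worst-case complexity of PSCL itself has not been determined.

### 1.3 Our Contribution

Throughout, $c$ and $C$ denote positive constants that depend only on $\sigma,\rho,\eta$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\Theta(\cdot)$. Define
$$M=\sqrt{\tau\kappa\min\{p,\tau\kappa\}}.\tag{4}$$
We prove three results.

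1. For all line search parameters and all sufficiently large $\kappa$, there is a strongly convex problem in dimension $O(p)$ on which *every* Armijo step is at most $C/M$. On this problem PSCL needs at least $c\kappa M\log(1/\epsilon)$ iterations (Theorem 1).
2. If $\sigma\le\rho$, then $C\kappa M\log(1/\epsilon)$ iterations suffice on every smooth strongly convex problem (Theorem 2). This covers the values $\sigma=\rho=1/2$ used in [3]. If $\sigma>\rho$ and $p<\tau\kappa$, our bound has an extra factor $1+\log(\tau\kappa/p)$.
3. For smooth convex functions whose initial level set lies within distance $R$ of a minimizer, the worst case of $e_N$ is $\Theta(LR^2\min\{1,(\tau p/N)^{1/3}\})$, for all line search parameters (Theorem 3).

For $p\le\tau\kappa$, the quantity $\kappa M$ is the geometric mean of $p\kappa$ and $\tau\kappa^2$. So for fixed $p$, the exponent of $\kappa$ in [3, Theorem 4] can be lowered from $4$ to $3/2$ when $\sigma\le\rho$, and no further.

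The lower bound exploits the fact that (3) is calibrated by the initial slope. We add a small oscillation that steepens this slope without contributing any decrease, and each step regenerates the oscillation. The technique of prescribing a periodic or self-similar orbit and then interpolating is borrowed from counterexamples for BFGS [8] and the heavy-ball method [4]. The interpolation theorem is due to Taylor, Hendrickx and Glineur [13]. For the upper bound, we show that regenerating such an obstacle must decrease a potential built from the optimal values of the subproblems.

### 1.4 Organization

Section 2 proves the two bounds for strongly convex functions, and Section 3 treats smooth convex functions. Section 4 compares PSCL with PSC and records a safeguard. Section 5 concludes.

## 2 The Strongly Convex Case

**Assumption 1** *The function $f$ is $K$-strongly convex and its gradient is $L$-Lipschitz.*

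Under this assumption we have the standard inequalities $2Ke_k\le\|g^k\|^2\le2Le_k$ and
$$\Gamma(x,y):=f(x)-f(y)-g(y)^{\mathrm T}(x-y)\ge\max\Big\{\frac K2\|x-y\|^2,\ \frac{\|g(x)-g(y)\|^2}{2L}\Big\}.\tag{5}$$
We use the notation
$$S_k=-(g^k)^{\mathrm T}d^k,\qquad D_k=\sum_{i=1}^p\big(f(x^k)-f(x^k+d_i^k)\big),\qquad \hat x^k=x^k+d^k/p.$$
The first lemma collects one-step estimates. Its step size bounds are essentially those of [3].

**Lemma 1** *If $f$ is convex with $L$-Lipschitz gradient, then*
$$\frac{\|g^k\|^2}{2L}\le D_k\le S_k,\qquad f(\hat x^k)\le f(x^k)-\frac{D_k}p,\qquad \sigma\alpha_kS_k\le e_k-e_{k+1}\le\alpha_kS_k,\tag{6}$$
$$\alpha_k=\eta\quad\text{or}\quad \alpha_kL\|d^k\|^2>2\rho(1-\sigma)S_k.\tag{7}$$
*Under Assumption 1, we also have*
$$e_k\le\kappa D_k,\qquad \|d^k\|^2\le\frac{2\tau D_k}K,\qquad \alpha_k\ge\frac c{\tau\kappa}.\tag{8}$$

*Proof* Comparing each $d_i^k$ with a block gradient step of length $1/L$ gives the first inequality in (6). The others follow from convexity and (3). If $\alpha_k<\eta$, then $\alpha_k/\rho$ violates (3), and the quadratic upper bound on $f$ gives (7).

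The first inequality in (8) follows from (6). Since $g(x^k+d_i^k)\perp X_i$, we have $f(x^k)-f(x^k+d_i^k)\ge\frac K2\|d_i^k\|^2$, and (2) gives the second. The third then follows from (7). ∎

### 2.1 The Lower Bound

**Lemma 2** *Let $0<2K\le L$. Suppose that a countable family of triples $(x_a,g_a,f_a)$ contains $(0,0,0)$ and satisfies*
$$f_b-f_a-g_a^{\mathrm T}(x_b-x_a)\ge K\|x_a-x_b\|^2+\frac1L\|g_a-g_b\|^2\quad\text{for all }a,b.\tag{9}$$
*Then some $f$ satisfying Assumption 1 has $f(x_a)=f_a$ and $g(x_a)=g_a$ for all $a$.*

*Proof* By [13, Theorem 4], a finite family can be interpolated if and only if the left side of (9) is always at least
$$\frac1{2(1-K/L)}\Big(\frac1L\|g_a-g_b\|^2+K\|x_a-x_b\|^2-\frac{2K}L(g_a-g_b)^{\mathrm T}(x_a-x_b)\Big).$$
Adding (9) for $(a,b)$ and $(b,a)$ shows that the last inner product is nonnegative. Hence (9) implies this condition.

Now interpolate an increasing, exhausting sequence of finite subfamilies containing $(0,0,0)$. The resulting gradients are $L$-Lipschitz and vanish at the origin. By the Arzelà–Ascoli theorem, a subsequence of the interpolants converges locally uniformly together with its gradients. The limit is the required function. ∎

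The next proposition is the source of both lower bounds in this paper.

**Proposition 1** *There is a constant $C_0\ge2$, depending only on $\sigma$, with the following property. Let $1\le t\le\tau$ and $r\ge2$ be integers with $q:=rt\le p$. Let $0<h\le(1-\sigma)/2$, and let $\alpha\in\{\eta,\eta\rho,\dots\}$ satisfy $\alpha\le1/q$. Put*
$$\mu=\min\{1,\ qt\alpha^2/h\}.$$
*Then there are a $(p,\tau)$-decomposition in dimension $O(p)$, a function $f$ satisfying Assumption 1 with $K=\mu/C_0$ and $L=C_0/h$, and a point $x^0$, such that $\min f=f(0)=0$ and PSCL produces*
$$\alpha_k=\alpha,\qquad f(x^k)=\frac q2(1-\alpha h)^{2k}\qquad\text{for all }k\ge0.$$
*All points $x^k$ and $x^k+d_i^k$ have squared norm at most $C(q+h^2/(\alpha t))$.*

*Proof* **(1) The data.** The variables are $u\in\mathbb R^q$ and $z^1,\dots,z^r\in\mathbb R^m$, where $m=1+\lceil8/\sigma\rceil$. Divide the blocks $1,\dots,q$ into $r$ groups of size $t$. Block $i$ consists of $u_i$ and the $z$-vector of its group. Each of the other $p-q$ blocks consists of one extra coordinate, on which all vectors below are zero.

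Put $\theta=1-\alpha h$ and $\chi=\theta+\rho(1-\theta)/2$. Define $\omega$ by
$$\sigma\big(1+\theta\omega(m-1)\big)=\chi.\tag{10}$$
Since $\theta\ge1/2$ and $(1-\sigma)/2\le\chi-\sigma\le1$, we have
$$\frac{1-\sigma}{2m}\le\omega\le\frac14.$$
Set $\delta=h\sqrt{\omega\alpha t}$ and $\lambda=\delta^2/h$. Then $r\lambda=\omega q\alpha h$.

Index the coordinates of $\mathbb R^m$ by the residues modulo $m$, and let $w_j$ be the $j$-th unit vector. Define $v_k$ and $\tilde v_k$ by
$$w_j^{\mathrm T}v_k=(j-k)\bmod m\ \in\{0,\dots,m-1\},\qquad \tilde v_k=v_k+\frac{\theta v_{k+1}-v_k}{\alpha t}.$$
For $0\le i\le q$ and $k$ modulo $m$, we prescribe a point $P_{i,k}$, a gradient $G_{i,k}$ and a value $\phi_{i,k}$.

- The point $P_{0,k}$ has $u=\mathbf 1$, and all its $z$-parts equal $\delta v_k$. The gradient $G_{0,k}$ has $u$-part $\mathbf 1$, and all its $z$-parts equal $-(\delta/h)w_k$. The value is $\phi_{0,k}=q/2$.
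- For $i\ge1$, the point $P_{i,k}$ differs from $P_{0,k}$ only in block $i$, where it equals $(1-h,\delta\tilde v_k)$. The gradient $G_{i,k}$ vanishes on block $i$. Its other $u$-entries equal $\gamma=(q-h)/(q-1)\ge1$, and its other $z$-parts equal $-(\delta/h)w_k$. The value is $\phi_{i,k}=(q-h)/2$.

Because $w_k^{\mathrm T}v_k=0$, we have $G_a^{\mathrm T}P_a=2\phi_a$ for each index $a=(i,k)$. Because each $z$-part belongs to $t$ blocks,
$$P_{0,k}+\alpha\sum_{i=1}^q(P_{i,k}-P_{0,k})=\theta P_{0,k+1}.\tag{11}$$

**(2) Estimates for pairs.** For $a=(i,j)$ and $b=(i',k)$, put
$$\beta_{ab}=\phi_a+\phi_b-G_a^{\mathrm T}P_b,\qquad \xi=\lambda w_j^{\mathrm T}v_k,\qquad \xi'=\lambda w_j^{\mathrm T}\tilde v_k.$$
If $j=k$, then $\xi=0$ and $\xi'\ge0$. If $j\ne k$, then $\xi\ge\lambda$ and $w_j^{\mathrm T}v_{k+1}=w_j^{\mathrm T}v_k-1$. In that case, writing
$$\tilde v_k=v_k-\frac ht v_{k+1}+\frac{v_{k+1}-v_k}{\alpha t}$$
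shows that $\xi'\ge-\lambda/(\alpha t)=-\omega h$. Thus $\xi'\ge-h/4$ in all cases. Direct substitution gives the following table.

| Case | $\beta_{ab}$ |
|---|---|
| $i=i'=0$ | $r\xi$ |
| $i=i'\ge1$ | $(r-1)\xi$ |
| $i=0,\ i'\ge1$ | $h/2+(r-1)\xi+\xi'$ |
| $i\ge1,\ i'=0$ | $h/2+(r-1)\xi$ |
| distinct $i,i'\ge1$ in the same group | $\gamma h+(r-1)\xi$ |
| $i,i'\ge1$ in different groups | $\gamma h+(r-2)\xi+\xi'$ |

Since $r\ge2$ and $q\alpha\le1$, it follows that
$$\beta_{ab}\ge\frac{\omega q\alpha h}2\quad(a\ne b),\qquad\qquad \beta_{ab}\ge\frac h4\quad(i\ne i').\tag{12}$$

Let $\bar P$ be the vector with $u=\mathbf 1$ and all other entries zero. Using $\alpha t\le1$ and $r\delta^2=\omega q\alpha h^2$, we find
$$\|P_a-\bar P\|^2\le h^2+Cr\delta^2+\frac{C\delta^2}{(\alpha t)^2}\le\frac{Ch^2}{\alpha t},\tag{13}$$
$$\|G_a-\bar P\|^2\le1+(q-1)(\gamma-1)^2+\omega q\alpha\le3.$$
When $i=i'$, we also have $\|G_a-G_b\|^2\le2r\delta^2/h^2=2\omega q\alpha$. Finally, $\mu h^2/(\alpha t)\le q\alpha h$. Combining these bounds with (12) gives, for all $a,b$,
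$$\mu\|P_a-P_b\|^2+h\|G_a-G_b\|^2\le C\beta_{ab},\qquad \mu\|P_a\|^2+h\|G_a\|^2\le Cq.\tag{14}$$
The constants here depend only on $\sigma$.

**(3) Interpolation.** Consider all triples $(sP_a,sG_a,s^2\phi_a)$ with $s\in\{0,1,\theta,\theta^2,\dots\}$. For the pair indexed by $(s,a)$ and $(s',b)$, the identity $G_a^{\mathrm T}P_a=2\phi_a$ shows that the left side of (9) equals
$$Q=(s-s')(s\phi_a-s'\phi_b)+ss'\beta_{ab}.$$
Let $s_0=\min\{s,s'\}$. Since $\phi_a,\phi_b\ge q/4$, the first term of $Q$ is at least
$$\frac q4(s-s')^2-s_0|s-s'|\,|\phi_a-\phi_b|\ \ge\ \frac q8(s-s')^2-\frac{2s_0^2}q(\phi_a-\phi_b)^2.$$
If $\phi_a\ne\phi_b$, then $i\ne i'$, and so $\frac2q(\phi_a-\phi_b)^2\le h^2/4\le\beta_{ab}/2$. Hence in all cases
$$Q\ge\frac q8(s-s')^2+\frac{s_0^2}2\beta_{ab}.$$
On the other hand,
$$\|sP_a-s'P_b\|^2\le2(s-s')^2\max\{\|P_a\|^2,\|P_b\|^2\}+2s_0^2\|P_a-P_b\|^2,$$
and the same inequality holds for the gradients. By (14), there is $C_0\ge2$ such that
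$$\mu\|sP_a-s'P_b\|^2+h\|sG_a-s'G_b\|^2\le C_0Q.$$
Lemma 2 now provides an interpolating function $f$ with $K=\mu/C_0$ and $L=C_0/h$. Its minimizer is the origin.

**(4) The iteration.** Take $x^0=P_{0,0}$, and suppose that $x^k=\theta^kP_{0,k}$. For $1\le i\le q$, the point $\theta^kP_{i,k}$ lies in $x^k+X_i$, and the gradient there is orthogonal to $X_i$. It is therefore the unique solution of the $i$-th subproblem. For $i>q$ we have $d_i^k=0$. By (11),
$$x^+:=x^k+\alpha d^k=\theta^{k+1}P_{0,k+1}.$$
Put $U=\theta^{2k}q\alpha h$. From $w_k^{\mathrm T}v_{k+1}=m-1$, $w_{k+1}^{\mathrm T}v_k=1$ and (10), we obtain
$$f(x^+)-f(x^k)=-\frac{1+\theta}2U,\qquad \sigma\alpha S_k=\chi U,\qquad \alpha\, g(x^+)^{\mathrm T}d^k=-\theta(1-\omega)U.$$
Since $\chi<(1+\theta)/2$, the step $\alpha$ satisfies (3) strictly. By convexity at $x^+$,
$$f\Big(x^k+\frac\alpha\rho d^k\Big)-f(x^k)\ge-U\Big[\frac{1+\theta}2+\Big(\frac1\rho-1\Big)\theta(1-\omega)\Big]>-\frac{\chi U}\rho=-\sigma\frac\alpha\rho S_k.$$
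Thus $\alpha/\rho$ violates (3). The steps satisfying (3) form an interval containing zero, so all larger steps violate it too. Hence $\alpha_k=\alpha$ and $x^{k+1}=x^+$, which completes the induction. The norm bound follows from (13). ∎

**Theorem 1** *There is $\kappa_0$, depending only on $\sigma,\rho,\eta$, such that the following holds whenever $p\ge2$, $1\le\tau\le p$ and $\kappa=L/K\ge\kappa_0$. For some $(p,\tau)$-decomposition in dimension $O(p)$, some $f$ satisfying Assumption 1 and some non-optimal $x^0$, PSCL satisfies*
$$\alpha_k\le\frac CM,\qquad e_k\ge\exp\Big(-\frac{Ck}{\kappa M}\Big)e_0\qquad\text{for all }k\ge0.$$

*Proof* Choose
$$h=\frac{C_0^2}{\rho^2\kappa},\qquad t=\min\{\tau,\lfloor p/2\rfloor\},\qquad r=\lfloor\min\{p/t,\,1/h\}\rfloor,\qquad q=rt.$$
Take $\kappa_0$ so large that $h\le\min\{(1-\sigma)/2,\eta^2\}$. Then $r\ge2$. The number $\bar\alpha=\sqrt{h/(qt)}$ is at most $\eta$, and it is at most $1/q$ because $r\le1/h$.

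Apply Proposition 1 with the trial step $\alpha\in(\rho\bar\alpha,\bar\alpha]$. Since $\mu\ge\rho^2$, the resulting function satisfies Assumption 1 with constants $\rho^2/C_0$ and $C_0/h$. Their ratio is $\kappa$. Multiplying $f$ by a positive number gives the prescribed $K$ and $L$ without changing the iterates.

Since $t\ge\tau/3$,
$$qt=rt^2\ge\tfrac12\min\{pt,\,t^2/h\}\ge cM^2/\kappa.$$
Therefore $\alpha\le C/M$ and $\alpha h\le C/(\kappa M)$. The claim follows from $(1-\alpha h)^2\ge\exp(-4\alpha h)$. ∎

*Remark 1* The instance with $t=1$ can be padded with zeros before interpolation. It then fits any decomposition in which every block has $m+1$ variables of its own. In particular, the lower bound applies to the scheme of [3] in which only adjacent blocks overlap, provided the non-overlapping parts have at least this size.

### 2.2 The Upper Bound

Assumption 1 is in force throughout this subsection. By (6) and (8),
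$$\sum_{k\ge0}D_k\le\sum_{k\ge0}S_k\le C\tau\kappa\, e_0.\tag{15}$$
Our aim is to replace $\tau\kappa$ by $M$ in the bound on $\sum D_k$. Nothing is needed when $p\ge\tau\kappa$. In Lemmas 3–6 we therefore assume $p<\tau\kappa$, so that $M=\sqrt{\tau p\kappa}\ge p$.

Let $b_i(x)$ be the minimizer of $f$ over $x+X_i$, and define
$$\Phi(x)=\frac1p\sum_{i=1}^pf(b_i(x)),\qquad \Phi_k=\Phi(x^k),\qquad V_k=\Phi_k-\min f+\frac2\sigma e_k.$$
Partial minimization preserves convexity, so $\Phi$ is convex. Moreover, $\Phi\le f$, $\Phi_k=f(x^k)-D_k/p$, and $0\le V_k\le3e_k/\sigma$.

**Lemma 3** *If $\alpha_k\le1/p$, then $\Phi_{k+1}\le\Phi_k$. For every $k$, we have $V_k-V_{k+1}\ge\alpha_kS_k$.*

*Proof* By (6), $\Phi(\hat x^k)\le f(\hat x^k)\le\Phi_k$. If $\alpha_k\le1/p$, then $x^{k+1}$ lies between $x^k$ and $\hat x^k$, and the first claim follows. If $\alpha_k>1/p$, then
$$\Phi_{k+1}-\Phi_k\le f(x^k)-\Phi_k=D_k/p\le\alpha_kS_k.$$
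In both cases the second claim follows from $\frac2\sigma(e_k-e_{k+1})\ge2\alpha_kS_k$. ∎

For a window of iterations $[k,j]=\{k,\dots,j\}$, put
$$E=V_k-V_{j+1},\qquad \nu=16ME/\rho,\qquad \pi(y)=g(y)^{\mathrm T}d^k.$$
By Lemma 3,
$$\sum_{l=k}^j\alpha_lS_l\le E,\qquad \Phi_k-\Phi_l\le E\quad(k\le l\le j+1).\tag{16}$$
Call the window *short* if $\sum_{l=k}^j\alpha_l\le c_0/p$, where $c_0=\min\{\rho,\eta\}/2$. The next lemma says that in a short window the slope $\pi$ behaves like the derivative of a univariate convex function, up to errors of order $\nu$.

**Lemma 4** *Let $[k,j]$ be short, and let $k\le l<l'\le j+1$. Then*

(i) $\|d^l-d^k\|^2\le16\tau pE/(\rho K)$;

(ii) $\pi(x^l)-\nu\le\pi(x^{l'})\le\nu$;

(iii) $(1-\sigma)S_l\le S_k+3\nu$;

(iv) *if $\sum_{i=l}^{l'-1}\alpha_i\ge2\alpha_l/\rho$, then $\pi(x^{l'})\ge\pi(x^l)+(1-\sigma)S_l-4\nu$.*

*Proof* Every step in the window is smaller than $\eta$, so each trial point $y^l=x^l+(\alpha_l/\rho)d^l$ was rejected. Let
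$$\mathcal P=\{x^k,\dots,x^{j+1}\}\cup\{y^k,\dots,y^j\}.$$
The points $x^{l+1}$ and $y^l$ are convex combinations of $x^l$ and $\hat x^l$, with weight at most $p\alpha_l/\rho$ on $\hat x^l$. By induction, each $y\in\mathcal P$ has the form
$$y=(1-s)x^k+s\bar y,\qquad 0\le s\le\tfrac12,\qquad \bar y\in\operatorname{conv}\{\hat x^k,\dots,\hat x^j\}.\tag{17}$$
Since $f(\hat x^l)\le\Phi_l\le\Phi_k$ throughout the window, we have $\Phi(\bar y)\le f(\bar y)\le\Phi_k\le f(x^k)$. Consequently,
$$(1-s)\Gamma(x^k,y)+s\Gamma(\bar y,y)=(1-s)f(x^k)+sf(\bar y)-f(y)\le f(x^k)-f(y)\le E/\rho,$$
where the last inequality uses convexity along each step and (16). Thus $\Gamma(x^k,y)\le2E/\rho$, and (5) gives
$$\|g(y)-g^k\|^2\le\frac{4LE}\rho,\qquad \|y-x^k\|^2\le\frac{4E}{\rho K}.\tag{18}$$
Also, $f(x^k)\ge f(\hat x^k)\ge f(y)+g(y)^{\mathrm T}(\hat x^k-y)$, which rearranges to
$$\pi(y)\le p\,\Gamma(x^k,y)\le\nu\qquad(y\in\mathcal P).\tag{19}$$

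To prove (i), apply (17) to $y=x^l$. The vector $(1-s)b_i(x^k)+sb_i(\bar y)-b_i(x^l)$ lies in $X_i$, so it is orthogonal to $g(b_i(x^l))$. Strong convexity at $b_i(x^l)$ therefore gives
$$(1-s)f(b_i(x^k))+sf(b_i(\bar y))\ge f(b_i(x^l))+\frac K4\|b_i(x^k)-b_i(x^l)\|^2.$$
Summing over $i$ and using $\Phi(\bar y)\le\Phi_k$ and (16), we get
$$\sum_i\|b_i(x^k)-b_i(x^l)\|^2\le4pE/K.$$
Now $d_i^l-d_i^k=b_i(x^l)-b_i(x^k)-(x^l-x^k)$ belongs to $X_i$. Hence (2) and (18) prove (i).

By (i) and (18), for all $y,y'\in\mathcal P$ and $i\in[k,j]$,
$$\big|(g(y)-g(y'))^{\mathrm T}d^i-(\pi(y)-\pi(y'))\big|\le\nu.\tag{20}$$
Let $T=\sum_{i=l}^{l'-1}\alpha_i$. Monotonicity of $g$ and (20) give
$$0\le(g^{l'}-g^l)^{\mathrm T}(x^{l'}-x^l)\le T\big(\pi(x^{l'})-\pi(x^l)+\nu\big).$$
Together with (19), this proves (ii).

Since $y^l$ was rejected, convexity gives $g(y^l)^{\mathrm T}d^l>-\sigma S_l$. By (20),
$$\pi(y^l)\ge\pi(x^l)+(1-\sigma)S_l-\nu.\tag{21}$$
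Here $\pi(y^l)\le\nu$ and $\pi(x^l)\ge\pi(x^k)-\nu=-S_k-\nu$. This proves (iii).

Finally, monotonicity between $y^l$ and $x^{l'}$, with (20), gives
$$0\le(T-\alpha_l/\rho)\big(\pi(x^{l'})-\pi(y^l)\big)+(T+\alpha_l/\rho)\nu.$$
If $T\ge2\alpha_l/\rho$, then $\pi(x^{l'})\ge\pi(y^l)-3\nu$, and (21) proves (iv). ∎

We also need to control the growth of $S_k$ across steps of arbitrary length.

**Lemma 5** *For every $k$, we have $S_{k+1}\le C\big(S_k+M(V_k-V_{k+2})\big)$.*

*Proof* Let $E=V_k-V_{k+2}$. If $[k,k+1]$ is short, use Lemma 4(iii). If $\alpha_{k+1}>c_0/(2p)$, then (16) gives $S_{k+1}\le CpE\le CME$.

In the remaining case, $\alpha_k>c_0/(2p)$ and $\alpha_{k+1}<\eta$. By (16), $D_k\le S_k\le CpE$, and hence
$$D_{k+1}\le D_k+p(\Phi_k-\Phi_{k+1})\le CpE.$$
Now (7), (8) and (16) give
$$S_{k+1}^2\le CL\|d^{k+1}\|^2\alpha_{k+1}S_{k+1}\le C\tau\kappa D_{k+1}E\le CM^2E^2.\qquad∎$$

Put $c_1=\min\{c_0/2,\ \rho(1-\sigma)/256\}$. Call $[k,j]$ *quiet* if
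$$ME<c_1S_k\qquad\text{and}\qquad S_l\ge S_k/2\ \text{ for all } l\in[k,j].$$
Define
$$\Lambda=\begin{cases}1,&\text{if }\sigma\le\rho\text{ or }p\ge\tau\kappa,\\ 1+\log(\tau\kappa/p),&\text{otherwise.}\end{cases}\tag{22}$$

**Lemma 6** *If $[k,j]$ is quiet, then $S_l\le CS_k$ for all $l\in[k,j]$, and $\sum_{l=k}^jD_l\le C\Lambda S_k$.*

*Proof* By (16),
$$\sum_{l=k}^j\alpha_l\le\frac{2E}{S_k}\le\frac{c_0}M.\tag{23}$$
So the window is short. Also $\nu\le(1-\sigma)S_k/16$, and Lemma 4(iii) gives $S_l\le CS_k$.

**(1) The steps form boundedly many geometrically decaying runs.** Cut the window into consecutive pieces as follows. A piece starting at $l_0$ ends at the first index $l_1\le j$ such that
$$\sum_{i=l}^{l_1}\alpha_i\ge2\alpha_l/\rho\quad\text{for some } l\in[l_0,l_1].$$
We call such a piece complete. If there is no such index, then $[l_0,j]$ is a final, incomplete piece.

For a complete piece, Lemma 4(ii) and (iv) give
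$$\pi(x^{l_1+1})-\pi(x^{l_0})\ge\tfrac12(1-\sigma)S_k-5\nu\ge\tfrac3{16}(1-\sigma)S_k.$$
The slope $\pi$ starts at $-S_k$ and never exceeds $\nu$. Hence there are at most $C$ pieces.

Split off the last index of each complete piece as a singleton. This partitions the window into at most $C$ intervals, which we call runs. Let $T_l$ be the sum of the steps from $l$ to the end of its run. By construction $T_l<2\alpha_l/\rho$, so $T_{l+1}\le(1-\rho/2)T_l$ within a run. By (23), the step in position $i=0,1,\dots$ of a run is at most
$$(1-\rho/2)^i\,\frac{2E}{S_k}\le\frac{(1-\rho/2)^i}M.\tag{24}$$
Every step is at least $c/(\tau\kappa)$ by (8), and $\tau\kappa/M=\sqrt{\tau\kappa/p}$. The window therefore has length at most $C(1+\log(\tau\kappa/p))$. Since $D_l\le S_l\le CS_k$, this proves the lemma when $\sigma>\rho$.

**(2) The case $\sigma\le\rho$.** Put $A_l=(g^{l+1}-g^l)^{\mathrm T}d^l\ge0$, and consider the concave function
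$$\psi(s)=f(x^l)-f(x^l+sd^l).$$
Concavity gives $\psi(\alpha_l)\ge\alpha_l\psi'(\alpha_l)=\alpha_l(S_l-A_l)$. Rejection of the preceding trial step gives $\psi(\alpha_l/\rho)<\sigma\alpha_lS_l/\rho\le\alpha_lS_l$.

The chord of $\psi$ over $[\alpha_l,\alpha_l/\rho]$ thus has slope at most $\rho A_l/(1-\rho)$. By concavity, so does the chord over the longer interval $[\alpha_l,1/p]$. Since $\psi(1/p)\ge D_l/p$ and $\psi(\alpha_l)\le\alpha_lS_l$, we conclude that
$$D_l\le p\alpha_lS_l+\frac\rho{1-\rho}A_l.\tag{25}$$

The terms $p\alpha_lS_l$ sum to at most $pE\le S_k$. To sum the $A_l$, note that (24) gives $\sum_l\sqrt{\alpha_l}\le C\sqrt{E/S_k}$, while (5) gives
$$\|g^{l+1}-g^l\|^2\le2L\,\Gamma(x^{l+1},x^l)\le2L\alpha_lS_l\le CL\alpha_lS_k.$$
Hence $\sum_l\|g^{l+1}-g^l\|\le C\sqrt{LE}$. By Lemma 4(i) and (ii),
$$\sum_{l=k}^jA_l=\pi(x^{j+1})-\pi(x^k)+\sum_{l=k}^j(g^{l+1}-g^l)^{\mathrm T}(d^l-d^k)\le\nu+S_k+CME\le CS_k.$$
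Summing (25) finishes the proof. ∎

**Theorem 2** *Let Assumption 1 hold, and let $M$ and $\Lambda$ be given by (4) and (22). For every $(p,\tau)$-decomposition and every $x^0$, PSCL satisfies*
$$\sum_{k\ge0}e_k\le C\Lambda\kappa M\,e_0.$$
*Consequently, for $0<\epsilon\le1/2$, it reaches $e_k\le\epsilon e_0$ within $C\Lambda\kappa M\log(1/\epsilon)$ iterations.*

*Proof* By (8), it suffices for the first claim to show $\sum_kD_k\le C\Lambda Me_0$. For $p\ge\tau\kappa$ this is (15), so assume $p<\tau\kappa$.

We define indices $0=k_0<k_1<\cdots$ and put $W_i=V_{k_i}-V_{k_{i+1}+1}$. Given $k=k_i$, let $j\ge k$ be the first index for which $[k,j]$ is not quiet. Such an index exists: $S_l\to0$ by (15), and $j=k$ if $S_k=0$.

- If $S_j<S_k/2$, put $k_{i+1}=j$. Then $j>k$, and Lemma 6 applies to $[k,j-1]$.
- Otherwise $M(V_k-V_{j+1})\ge c_1S_k$, and we put $k_{i+1}=j+1$. Then $S_k\le CMW_i$. If $j>k$, Lemma 6 applies to $[k,j-1]$ and gives $S_{j-1}\le CS_k$. At most two applications of Lemma 5 now give $S_j,S_{j+1}\le CMW_i$.

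In both cases,
$$\sum_{l=k_i}^{k_{i+1}-1}D_l\le C\Lambda S_{k_i}+CMW_i,\qquad S_{k_{i+1}}\le\tfrac12S_{k_i}+CMW_i.\tag{26}$$
Since $k_{i+1}+1\le k_{i+2}$, we have $\sum_iW_i\le2V_0\le Ce_0$. Since $D_0\le pe_0$, inequality (8) gives $S_0\le\|g^0\|\|d^0\|\le2Me_0$. Summing the second inequality in (26) yields $\sum_iS_{k_i}\le CMe_0$. Summing the first then yields $\sum_kD_k\le C\Lambda Me_0$.

The bound applies with any iterate as the starting point. Because $e_k$ is nonincreasing, the error is at least halved every $C\Lambda\kappa M$ iterations. ∎

Theorems 1 and 2 together give the main result.

**Corollary 1** *Let $\sigma\le\rho$, $p\ge2$, $1\le\tau\le p$, $\kappa\ge\kappa_0$ and $0<\epsilon\le1/2$. Over all dimensions, $(p,\tau)$-decompositions, functions satisfying Assumption 1 and starting points, the worst-case number of PSCL iterations needed to reach $e_k\le\epsilon e_0$ is*
$$\Theta\Big(\kappa^{3/2}\sqrt{\tau\min\{p,\tau\kappa\}}\,\log\frac1\epsilon\Big).$$

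## 3 The Smooth Convex Case

We now consider bounds that do not involve a strong convexity constant. The line search parameters are arbitrary.

**Assumption 2** *The function $f$ is convex with $L$-Lipschitz gradient. It has a minimizer $x^*$, and $\|x-x^*\|\le R$ whenever $f(x)\le f(x^0)$.*

Under this assumption the subproblems have solutions, and any of them may be used.

**Theorem 3** *Let $p\ge2$, $1\le\tau\le p$ and $N\ge1$. Under Assumption 2, PSCL with any $(p,\tau)$-decomposition satisfies*
$$e_N\le CLR^2\min\{1,(\tau p/N)^{1/3}\}.$$
*Conversely, for all $L,R>0$ there is an instance in dimension $O(p)$, depending on $N$, that satisfies Assumption 2, has unique subproblem solutions, and has*
$$e_N\ge cLR^2\min\{1,(\tau p/N)^{1/3}\}.$$

*Proof* **(1) The upper bound.** Put $a_k=e_k/(LR^2)\le1/2$. We may assume $a_N>0$. Since $e_k\le R\|g^k\|$, inequality (6) gives $S_k\ge LR^2a_k^2/2$. Both $x^k$ and $x^k+d_i^k$ lie in the initial level set, so (2) gives $\|d^k\|^2\le4\tau pR^2$. By (6) and (7),
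$$a_k-a_{k+1}\ge c\min\Big\{a_k^2,\frac{a_k^4}{\tau p}\Big\}=\frac{c\,a_k^4}{\tau p}.$$
Hence $a_{k+1}^{-3}-a_k^{-3}\ge3(a_k-a_{k+1})/a_k^4\ge c/(\tau p)$. Summing over $k<N$ proves the bound.

**(2) The lower bound.** Let $t=\min\{\tau,\lfloor p/2\rfloor\}$, $r=\lfloor p/t\rfloor$ and $q=rt$. Then $qt\ge\tau p/6$. Put
$$h=\min\Big\{\frac{1-\sigma}2,\ \sqrt\eta,\ \Big(\frac{\tau p}N\Big)^{1/3}\Big\},\qquad \bar\alpha=\frac{h^2}{qt}\le\min\Big\{\eta,\frac1q\Big\}.$$
Apply Proposition 1 with the trial step $\alpha\in(\rho\bar\alpha,\bar\alpha]$. Since $h^2/(\alpha t)\le q/\rho$, all iterates and subproblem solutions lie in a ball $\mathcal B$ of radius $C\sqrt q$ about the origin.

Define
$$\tilde f(x)=f(x)+\tfrac12\operatorname{dist}(x,\mathcal B)^2.$$
This function is strongly convex and dominates $f$, and it has the same values and gradients as $f$ on $\mathcal B$. The subproblem solutions and accepted steps are therefore unchanged, and rejected steps remain rejected.

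The function $\tilde f$ satisfies Assumption 2 with $L\le C/h$ and $R\le C\sqrt q$, because $\tilde f(x)\le q/2$ implies $\operatorname{dist}(x,\mathcal B)\le\sqrt q$. Finally, $\alpha hN\le h^3N/(qt)\le6$. Hence
$$e_N=\frac q2(1-\alpha h)^{2N}\ge cq\ge c\,hLR^2.$$
Rescaling the function and the variables gives any prescribed $L$ and $R$. ∎

## 4 Comparisons between PSCL and PSC

For comparison we recall the standard bounds for PSC, together with a simple safeguard for PSCL.

**Proposition 2** *PSC satisfies $e_k\le(1-1/(p\kappa))^ke_0$ under Assumption 1, and $e_N\le2pLR^2/N$ under Assumption 2. Both bounds remain valid if $x^{k+1}$ is whichever of $\hat x^k$ and the Armijo point has the smaller objective value. Under Assumption 1, this safeguarded method reaches $e_k\le\epsilon e_0$, for $0<\epsilon\le1/2$, within $O(\kappa\min\{p,\tau\kappa\}\log(1/\epsilon))$ iterations.*

*Proof* By (6), both methods satisfy $e_k-e_{k+1}\ge D_k/p$. Under Assumption 1 we have $D_k\ge e_k/\kappa$. Under Assumption 2 we have $D_k\ge e_k^2/(2LR^2)$, so $1/e_k$ increases by at least $1/(2pLR^2)$ in each iteration. By (6) and (8), the safeguarded method also satisfies $e_k-e_{k+1}\ge c\,e_k/(\tau\kappa^2)$ under Assumption 1. ∎

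When $p\le\tau\kappa$, PSCL is thus slower than PSC by a factor of at least $c\sqrt{\tau\kappa/p}$ on the instance of Theorem 1. One extra function evaluation per iteration removes this loss.

*Remark 2* If $f$ is quadratic, then $S_k=2D_k$. For $\sigma\le1/2$, inequality (6) then shows that the step $1/p$ satisfies (3), so $\alpha_k\ge\min\{\eta,\rho/p\}$. With such $\sigma$, tests on quadratic objectives cannot reveal steps much shorter than $1/p$.

## 5 Conclusion

For exact subproblem solves, $\sigma\le\rho$ and large $\kappa$, we have determined the worst-case complexity of PSCL up to constants, jointly in the condition number, the number of blocks, the overlap multiplicity and the accuracy. For fixed $p$ it grows like $\kappa^{3/2}$. This is better than the one-step analysis suggests, but worse than the guarantee for the step size $1/p$. For smooth convex functions with a bounded initial level set, the sharp rate is $N^{-1/3}$.

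One gap remains. When $\sigma>\rho$ and $p<\tau\kappa$, our strongly convex bounds differ by the factor $1+\log(\tau\kappa/p)$, and we have not determined whether this factor is necessary.
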